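# Max–min Control with Independent Uncertain Transition Rates: A Sign-Based Policy Iteration with Polynomially Many Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Kalyanasundaram, Chong, and Shroff proved that policy iteration finds a max–min optimal policy for the average reward in finitely many steps when the transition rates range independently over compact sets. We show that a different choice of improving switches makes the number of steps polynomial, for arbitrary real rewards and rate bounds. With $n$ states, $m$ state–action pairs, and at most $b$ successors per pair, $O(mn^4b^2(b+\log m))$ linear systems are solved. The switching rule is deterministic and keeps the descent property. It never reads a reward, a rate, or a value, and sees only which switches were improving at the iterates visited so far. The original evaluation equations are used when all chains have a single recurrent class, and a symbolic discount rate removes this assumption. The number of arithmetic operations on the data is therefore polynomial and independent of their precision. Choosing the next switch is a separate combinatorial computation, which we show takes polynomial space. We do not show that it takes polynomial time.

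**Keywords:** Markov decision processes; max–min control; policy iteration; switching rules; arithmetic complexity.

## 1 Introduction

In a Markov decision process (MDP) with uncertain transition rates, the decision-maker seeks a policy whose worst-case average reward is as large as possible. For independent rates, Kalyanasundaram, Chong, and Shroff [1] solve this problem with two nested policy iterations. The inner one finds the worst rates for a given policy, and the outer one improves the policy. Their Theorems 1 and 2 state that both terminate. The proofs count the possible iterates, and so give only exponential bounds.

Much has since been learned about the number of steps. For a fixed discount factor it is polynomial and independent of the other data, both for turn-based stochastic games [2] and for MDPs with interval uncertainty [3, 4]. For the average reward, switching in all improvable states can take exponentially many steps even without uncertainty [5]. Superpolynomial lower bounds also hold for a rule with memory [6], and for classes of rules that see only rankings of the improving switches [7].

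Max–min problems with average reward can be treated as turn-based stochastic games [8]. To our knowledge, the best published general bounds for these games that are independent of the data are subexponential [9]. Polynomial bounds of this kind hold for a fixed number of random positions [10]. A recent preprint of OpenAI [11], as described in [12], solves linear programs in strongly polynomial time and turn-based games in time polynomial in the encoding length. The first result covers the linear program for sensitivity analysis in [1]. For the max–min problem, we know of no earlier polynomial bound on the number of arithmetic operations that is independent of the data, even if all other computation is free.

Our contributions are as follows.

- We give a deterministic switching rule under which both iterations of [1] take polynomially many steps, for all real data with independent rates and a single recurrent class (Theorems 1 and 2). The rule sees only the sets of improving switches.
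- In the same setting, a randomized version takes a number of steps logarithmic in $m$ in expectation. For such rules this dependence on $m$ is optimal, and the deterministic one is optimal up to a logarithm (Theorem 3).
- We remove the recurrence assumption by changing the evaluation step (Theorem 4). We also allow rates that depend on each other within a state–action pair through explicit lists (Theorem 5).

The restriction on what the rule sees matters. A rule that already knows an optimal policy can reach it with $n$ policy changes, but this merely hides the work of finding it. In our algorithm, every operation on the data belongs to one of the counted steps. Hence there can be no superpolynomial lower bound for all history-dependent switching rules, or for algebraic computation trees that solve the problem.

We fall short of a strongly polynomial algorithm, because we compute the next switch only in polynomial space. It does follow that such an algorithm exists if P = PSPACE. We make no claim about the rule of [1] that switches everywhere at once.

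The closest results in spirit bound queries while leaving other computation free. The contraction algorithm of [13] has a bound that depends on the precision. The decision trees of [14] require linear tests. The point-location method of [15], made space-efficient in [16], tests products of possibly exponentially many polynomials.

We borrow several ideas. Prediction by majority is the halving algorithm [17], and the local consistency of majorities is used in [18]. Counting improvement patterns through signs of polynomials appears in [19]. Short paths to a known optimum are familiar from unique sink orientations [20], and our induction resembles Seidel's [21]. The new step is Proposition 4: a short *improving* path always leads to a predicted optimum or to an iterate at which there is no majority.

Section 2 formulates the problem and Section 3 develops the rule. Sections 4 and 5 treat sensitivity analysis and max–min control. Sections 6 and 7 treat several recurrent classes and dependent rates.

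## 2 Overview and Problem Formulation

The state space $S$ has $n\ge2$ elements. The action sets $K_i$ are finite and disjoint, and $m=\sum_i|K_i|$. Action $u\in K_i$ earns reward at rate $r_i^u$. It leads to state $j$ at a rate in a nonempty compact set $\Omega_{ij}^u\subset[0,\infty)$, whose least and greatest elements are $\underline\alpha_{ij}^u$ and $\overline\alpha_{ij}^u$. This rate is zero unless $j$ belongs to a given list $N_i^u\subseteq S\setminus\{i\}$ of at most $b$ states. Here $1\le b\le n-1$, and one can always take $b=n-1$.

The sets $S$, $K_i$, and $N_i^u$ form the *format*. The rewards and endpoints form the *data*, a real vector of dimension $p\le m(2b+1)$.

A *corner* for $(i,u)$ assigns the label "lower" or "upper" to each $j\in N_i^u$, and so specifies a row $\alpha$ of rates. For $\nu\in\mathbb R^S$, write

$$
L_i(\alpha,\nu)=\sum_{j}\alpha_j(\nu_j-\nu_i),\qquad T_i^u(\nu)=r_i^u+\min_\alpha L_i(\alpha,\nu).
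$$

The minimum over corners equals the minimum over all feasible rows.

A *selection* $(h,x)$ consists of a pure policy $h$ and a corner for each $(i,h(i))$. It defines a generator $Q$ and a reward vector $r$. Sections 4 and 5 use the following condition, which ensures that the evaluation equations of [1] are uniquely solvable at every iterate.

**Assumption 1.** Every selection gives a chain with a single recurrent class. Transient states are allowed.

Fix $k\in S$. A *step* evaluates a selection by solving

$$
R\mathbf 1=r+Q\nu,\qquad \nu_k=0. \tag{1}
$$

The optimality equations, in average and discounted form, are

$$
R=\max_{u}T_i^u(\nu)\quad(i\in S),\qquad \nu_k=0, \tag{2}
$$

$$
\lambda v_i=\max_u T_i^u(v)\quad(i\in S). \tag{3}
$$

We call $h$ *max–min optimal* with value $g\in\mathbb R^S$ if two conditions hold from every initial state $i$, where $Z(t)$ is the reward up to time $t$:

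- Under $h$, we have $\liminf_t EZ(t)/t\ge g_i$ for all feasible rates, even if they vary with time and history.
- For some fixed feasible rates, every control policy has $\limsup_t EZ(t)/t\le g_i$.

The next two facts are standard. We prove them in the form we need.

**Proposition 1.** *Keep any nonempty set of actions in each state, and any nonempty set of corners for each kept action. Then (3) has a unique solution for every $\lambda>0$. Under Assumption 1, system (1) is nonsingular and (2) has a unique solution.*

**Proof:** Let $\Lambda$ exceed every total outgoing rate. The map with components $(\Lambda v_i+\max_uT_i^u(v))/(\Lambda+\lambda)$ is a contraction in the maximum norm. This settles (3).

Let $(R,\nu)$ and $(R',\nu')$ solve (2), and put $\phi=\nu-\nu'$. In each state, choose an action that is maximizing for $\nu$, and a corner of that action that is minimizing for $\nu'$. The resulting generator satisfies $(R-R')\mathbf 1\le Q\phi$. At a maximizer of $\phi$ this gives $R\le R'$, and symmetry gives $R=R'$.

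Thus $Q\phi\ge0$, so the set of maximizers of $\phi$ is closed under $Q$. By symmetry, the set of minimizers is closed under another selection. If $\phi$ were not constant, we could combine the two selections into one with two disjoint closed sets, contrary to Assumption 1. Hence $\phi=0$. Applying this to a single selection with zero rewards shows that (1) is nonsingular.

For existence, take a sequence $\lambda\downarrow0$ along which one selection attains the maxima and minima in (3). The quantities $R_\lambda=\lambda v_k$ and $\nu_\lambda=v-v_k\mathbf 1$ satisfy $R_\lambda\mathbf 1+\lambda\nu_\lambda=r+Q\nu_\lambda$. They converge because (1) is nonsingular, and their limit solves (2) by continuity. □

**Proposition 2.** *If $(R,\nu)$ solves (2) with all actions and corners kept, and $h$ attains the maxima, then $h$ is max–min optimal with value $R\mathbf 1$.*

**Proof:** Let $X(s)$, $u_s$, and $\alpha_s$ be the state, action, and row at time $s$. The rates are bounded, so Dynkin's formula gives

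$$
EZ(t)+E\nu_{X(t)}-\nu_{X(0)}=E\int_0^t\big[r_{X(s)}^{u_s}+L_{X(s)}(\alpha_s,\nu)\big]\,ds. \tag{4}
$$

Under $h$, the integrand is at least $R$ for all feasible rates. If every pair $(i,u)$ is assigned a minimizing corner, it is at most $R$ for all actions. Divide by $t$ and let $t\to\infty$. □

Let $(R^*(h),\nu^*(h))$ solve (2) when only the actions of $h$ are kept. Proposition 2, applied to this smaller model, shows that $R^*(h)$ is the worst-case reward of $h$. The two iterations use the following *improving sets*:

- $I_h(x)$ is the set of labels whose substitution into $x$ strictly decreases the corresponding $L_i(\cdot,\nu)$, where $(R,\nu)$ evaluates $(h,x)$.
- $J(h)$ is the set of actions $u\in K_i$, $i\in S$, with $T_i^u(\nu^*(h))>R^*(h)$.

A switching rule is *sign-based* if it makes only improving switches, and chooses them using only the format and the past and present iterates with their improving sets. Our problem is to find such a rule that takes polynomially many steps for all data.

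## 3 The Majority Switching Rule

### 3.1 Improvement Maps

Both iterations fit one combinatorial description. Let $A_1,\dots,A_d$ be disjoint nonempty finite sets with union $A$. A *point* is a subset of $A$ with exactly one element in each $A_c$. A *face* is a subset with at least one element in each $A_c$. The index $c$ is *free* in a face $F$ if $|F\cap A_c|\ge2$. For $a\in A_c$, write

$$F^a=(F\setminus A_c)\cup\{a\}.$$

In particular, $x^a$ is the result of switching the point $x$ to $a$.

An *improvement map* assigns a set $I(x)\subseteq A\setminus x$ to each point $x$. A *sink* of $F$ is a point $x\subseteq F$ with $I(x)\cap F=\emptyset$. The map is *regular* if every face has a sink, and any two sinks $x,y$ of the same face satisfy $I(x)=I(y)$. This definition allows ties.

**Proposition 3.** *Let $I$ be regular and let $z$ be a sink of $F$.*

*(a) If $y\subseteq F$ is a point with $I(y)\cap z=\emptyset$, then $I(y)=I(z)$.*

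*(b) If $a\in I(z)$ and $y$ is a sink of $F^a$, then $y$ is a sink of $F\cup\{a\}$.*

**Proof:** In (a), both $y$ and $z$ are sinks of the face $y\cup z$.

For (b), let $w$ be a sink of $F\cup\{a\}$. If $a\notin w$, then $w$ is a sink of $F$, so $a\in I(z)=I(w)$, a contradiction. Thus $w$ is a sink of $F^a$. Therefore $I(y)=I(w)$, and this set is disjoint from $F\cup\{a\}$. □

Each part mentions the improving sets of only two points. This is what allows us to pass to majorities.

### 3.2 Following the Majority

Let $V$ be a finite set of *candidates*, each carrying a regular map. One of them carries the true map $I$. A point $x$ is *predictable* if more than half of the candidates assign it the same set, which we denote by $\hat I(x)$. A *predicted sink* of $F$ is a predictable point $x\subseteq F$ with $\hat I(x)\cap F=\emptyset$. A *route* is a sequence of switches $x\to x^a$, each made from a predictable point with $a\in\hat I(x)$. A route may be empty.

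Two strict majorities intersect. Hence, for any two predictable points, some candidate agrees with $\hat I$ at both. It follows that Proposition 3 holds for $\hat I$ whenever $y$ and $z$ are predictable. The partial map $\hat I$ need not agree with any one candidate everywhere, and it need not have a sink.

**Proposition 4.** *Let $F$ be a face with at most $t$ free indices, and let $x\subseteq F$ be a point.*

*(a) If $F$ has a predicted sink $z$, some route from $x$ within $F$ has at most $t$ switches and ends either at an unpredictable point or at a point $y$ with $\hat I(y)=\hat I(z)$.*

*(b) If $F$ has no predicted sink, some route from $x$ within $F$ has at most $t(t+3)/2$ switches and ends at an unpredictable point.*

**Proof:** (a) While the current point $y$ is predictable and $\hat I(y)$ contains an element of $z$, switch to that element. Each switch reduces the number of indices at which $y$ and $z$ differ, so there are at most $t$ switches. If the final point is predictable, Proposition 3(a) applies to it.

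(b) We use induction on $t$. If $x$ is unpredictable, the empty route suffices. Otherwise $x$ is a predicted sink of the face $x$, so $F\ne x$ and $t\ge1$.

Choose a maximal face $G$ with $x\subseteq G\subseteq F$ that has a predicted sink, say $z$. Since $G\ne F$, there is an element $a\in F\setminus G$. By maximality, $G\cup\{a\}$ has no predicted sink. In particular, $a\in\hat I(z)$. By Proposition 3(b), $G^a$ has no predicted sink either. The index of $a$ is free in $F$ but not in $G^a$, so $G^a$ has at most $t-1$ free indices.

Apply (a) within $G$. If the route ends at an unpredictable point, we are done. Otherwise it ends at a point $y$ with $a\in\hat I(z)=\hat I(y)$. Switch to $y^a\subseteq G^a$ and apply the induction hypothesis there. The total number of switches is at most

$$t+1+\frac{(t-1)(t+2)}2=\frac{t(t+3)}2.\qquad\square$$

**Algorithm: Majority switching rule.**

1. Compute the predictions from the current set $V$. Find a shortest route from the current point to an unpredictable point or a predicted sink of $A$, breaking ties lexicographically. Keep these predictions fixed until Step 1 is next executed.
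2. At the current point $y$, observe $I(y)$ and delete from $V$ all candidates that disagree with it.
3. If $I(y)=\emptyset$, stop. If $y$ is unpredictable or $I(y)\ne\hat I(y)$, return to Step 1. Otherwise make the next switch of the route and return to Step 2.

The route exists by Proposition 4. At its last point, one of the first two cases of Step 3 applies, so the algorithm is well defined.

**Proposition 5.** *The rule makes only switches that are improving for the true map, and stops at a sink of $A$. If $V_0$ and $V_1$ are the initial and final candidate sets, the number of switches is at most*

$$d+\frac{d(d+3)}2\log_2\frac{|V_0|}{|V_1|}.$$

**Proof:** A switch is made only after the prediction at the current point has been confirmed, so it is improving. The true candidate is never deleted.

Call the period during which one route is followed a *phase*. A phase that ends at an unpredictable or wrongly predicted point deletes at least half of the candidates present at its start. There are at most $\log_2(|V_0|/|V_1|)$ such phases, and each has at most $d(d+3)/2$ switches. Any other phase is the last one and ends at a predicted sink of $A$. By Proposition 4(a), it has at most $d$ switches. □

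## 4 Sensitivity Analysis with Independent Transition Rates

### 4.1 Counting the Candidates

There are infinitely many data vectors, but few of them behave differently. We use the following form of Warren's theorem [22, 23]. If $s\ge p$, then $s$ real polynomials of degree at most $\delta\ge1$ in $p$ variables realize at most $(8e\delta s/p)^p$ sign vectors in $\{-,0,+\}^s$. Put

$$
W=m2^b,\qquad D=p\big(7+(n+2)\log_2W\big)=O\big(mnb(b+\log m)\big).
$$

**Proposition 6.** *For a given format, the data satisfying Assumption 1 fall into at most $2^D$ classes, such that the class determines all the maps $I_h$ and the map $J$.*

**Proof:** For each selection, let $\Delta$ be the determinant of (1), regarded as an $n\times n$ system. Its matrix has one column of ones, and the other entries are linear in the data. By Cramer's rule, $\Delta$ and $\Delta\nu_j$ are polynomials of degree at most $n-1$, and $\Delta R$ has degree at most $n$. List the following polynomials:

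- $\underline\alpha_{ij}^u$ and $\overline\alpha_{ij}^u-\underline\alpha_{ij}^u$, for every $i$, $u$, and $j\in N_i^u$;
- $\Delta$, for every selection;
- for every selection, every pair $(i,u)$, and every corner $\alpha$ for $(i,u)$,

$$
\Delta\cdot\big(r_i^u+L_i(\alpha,\nu)-R\big). \tag{5}
$$

There are at most $W$ triples $(i,u,\alpha)$ and at most $W^n$ selections. The list therefore has at most $2mb+W^n+W^{n+1}\le3W^{n+1}$ members, each of degree at most $n$. Pad it to length $3W^{n+1}\ge p$ by repetition. The number of sign vectors is at most $(24enW^{n+1})^p\le2^D$. Two data vectors are put in the same class if they have the same sign vector.

A label is in $I_h(x)$ exactly when the second factor in (5) is negative for the row obtained by substituting it. Thus the class determines $I_h$. If $I_h(x)=\emptyset$, each row of $x$ minimizes $L_i(\cdot,\nu)$, because this function is a sum of one term per label. The evaluation of $(h,x)$ is then $(R^*(h),\nu^*(h))$. Such an $x$ exists by Proposition 1. At this selection, $u\in J(h)$ exactly when the second factor in (5) is positive for all corners of $u$. □

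These classes are our candidates. The set of classes depends only on the format.

### 4.2 Policy Iteration Approach

Fix a policy $h$. For each pair $(i,j)$ with $j\in N_i^{h(i)}$, take one set $A_c$ consisting of its two labels. There are $d\le nb$ such sets.

**Algorithm: Sign-based solution to the sensitivity analysis problem.**

1. Start with any corners $x$, and let $V$ contain all the classes.
2. Run the majority rule for $I_h$. Obtain each improving set by solving (1).
3. Return the final $(R,\nu)$ and the final corners.

**Proposition 7.** *Under Assumption 1, the map $I_h$ is regular, and an improving switch does not increase $R$.*

**Proof:** A face restricts the labels separately, and $L_i$ is a sum of one term per label. Hence a point of the face is a sink exactly when its evaluation solves (2), restricted to $h$ and to the corners of the face. By Proposition 1 this restricted equation has a solution, and corners attaining its minima form a sink.

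By uniqueness, two sinks have the same $\nu$. At each index, their labels both minimize the corresponding term of $L_i$ within the face, so these terms are equal. The two sinks therefore have the same improving labels.

After an improving switch, the new generator satisfies $r+Q'\nu\le R\mathbf 1$. Multiplying by its stationary distribution gives $R'\le R$. □

**Theorem 1.** *For independent rates satisfying Assumption 1, the algorithm finds the minimum average reward of a fixed policy in at most $1+d+d(d+3)D/2$ steps. When only the actions of that policy are included in the format, this is $O(n^4b^3(b+\log n))$.*

**Proof:** Every candidate comes from actual data, so its map is regular by Proposition 7. Apply Propositions 5 and 6, adding one step for the initial evaluation. At a sink of $A$, the evaluation is $(R^*(h),\nu^*(h))$. For the last statement, put $m=n$. □

## 5 Max–min Optimal Policy with Independent Transition Rates

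### 5.1 Policy Iteration Approach

For the outer iteration we take $A_i=K_i$, so that points are pure policies.

**Algorithm: Sign-based solution to the max–min problem.**

1. Choose any pure policy. Let $V^{\rm out}$ and $V^{\rm in}$ be two copies of the set of all classes.
2. Run the majority rule for $J$ with the candidates $V^{\rm out}$.
3. Whenever this rule visits a policy $h$, run the majority rule for $I_h$ from the lower corners, with the candidates $V^{\rm in}$. Compute $J(h)$ from the resulting $(R^*(h),\nu^*(h))$. Do not reset $V^{\rm in}$ between these calls.
4. Return $h$ when $J(h)=\emptyset$.

**Proposition 8.** *Under Assumption 1, the map $J$ is regular, and an improving switch does not decrease $R^*$.*

**Proof:** We have $T_i^{h(i)}(\nu^*(h))=R^*(h)$ for all $i$. Hence $J(h)$ is disjoint from $h$, and $h\subseteq F$ is a sink of $F$ exactly when $(R^*(h),\nu^*(h))$ solves (2) restricted to the actions in $F$.

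Let $(R,\nu)$ be the unique solution of that equation, and let $h$ attain its maxima. Uniqueness for the model containing only $h$ gives $(R^*(h),\nu^*(h))=(R,\nu)$, so $h$ is a sink. All sinks have this same pair, and therefore the same improving set.

If $h'$ results from $h$ by an improving switch, every selection for $h'$ satisfies $r'+Q'\nu^*(h)\ge R^*(h)\mathbf 1$. Take a worst-case selection and multiply by its stationary distribution. This gives $R^*(h')\ge R^*(h)$. □

**Theorem 2.** *For all real data with independent rates satisfying Assumption 1, the deterministic sign-based algorithm returns a max–min optimal policy. It changes the policy at most*

$$P=n+\frac{n(n+3)}2D=O\big(mn^3b(b+\log m)\big)$$

*times. The total number of steps, including all inner iterations, is at most*

$$(P+1)(nb+1)+\frac{nb(nb+3)}2D=O\big(mn^4b^2(b+\log m)\big).$$

*The data are used only in $O(n^3+mb)$ arithmetic operations and comparisons per step.*

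**Proof:** Propositions 5, 6, and 8 give the bound $P$, so there are at most $P+1$ inner calls. Apply Proposition 5 to each, adding one initial evaluation per call. Since $V^{\rm in}$ is never reset, the logarithms telescope to at most $D$. This gives the bound on the steps.

At termination, $(R^*(h),\nu^*(h))$ solves (2), and Proposition 2 applies. Finally, solving (1) costs $O(n^3)$ operations and forming an improving set costs $O(mb)$. The rule uses nothing else about the data. □

If the data are known affine functions of fewer parameters, Proposition 6 holds with $p$ equal to their number. In the call admission example of [1] with $M$ classes of calls and given bandwidths, the bounds on the arrival and service rates supply $4M$ parameters. Also $b\le2M$ and $m\le n2^M$. The version of that example with independent rates thus needs $O(n^3M(M+\log n))$ policy changes.

### 5.2 Cost of Choosing the Switches

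We use Renegar's theorem [24] in the form given in [16]. The sign vectors realized by $s$ integer polynomials in $p$ variables, of degree at most $\delta$ and coefficient length at most $\ell$, can be listed in work space polynomial in $p$, $\log s$, $\log\delta$, and $\log\ell$.

**Proposition 9.** *The next switch can be computed from the format and the history in space polynomial in $m$. Consequently, if P = PSPACE, the problem of Theorem 2 has a strongly polynomial algorithm.*

**Proof:** Any coefficient of any polynomial in Proposition 6 can be computed in polynomial space by expanding the determinants term by term. By the quoted theorem, any entry of the list of sign vectors can then be recomputed on demand in polynomial space. Repeated vectors are detected by comparison with earlier ones.

A sign vector is a candidate exactly when it records $0\le\underline\alpha\le\overline\alpha$ throughout and $\Delta\ne0$ for every selection. Indeed, Proposition 1 gives $\Delta\neq0$ for a single recurrent class. With two recurrent classes, an absorption probability is a nonconstant solution of $Q\nu=0$, so $\Delta=0$.

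The proof of Proposition 6 reads the improving sets from a sign vector by loops over corners. Majorities are found by counting, with counters of polynomial length. A shortest route is found by trying all switch sequences up to the length in Proposition 4. The history has polynomial length by Theorem 2, and replaying it identifies the current phase and candidates. All of this takes polynomial space.

If P = PSPACE, each bit of the answer is computable in polynomial time. The remaining operations are those of Theorem 2. For rational data, Gaussian elimination on (1) keeps all numbers of polynomial length. □

### 5.3 Large Action Sets

The dependence on $m$ can be reduced with Clarkson's reweighting method [25].

**Algorithm: Randomized sign-based solution to the max–min problem.**

1. Give every action weight one, and choose any pure policy $h$.
2. Draw $\kappa=4n^2$ actions independently, with probabilities proportional to their weights. Let $F$ consist of these and the actions of $h$.
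3. Starting from $h$, run the algorithm of Section 5.1 on the model restricted to $F$. Replace $h$ by the result.
4. Compute $J(h)$ in the full model. If it is empty, stop. Otherwise double the weights of its elements and return to Step 2.

**Theorem 3.** *For independent rates satisfying Assumption 1, this algorithm finds a max–min optimal policy in $O(n^7b^2(b+\log n)\log m)$ expected steps. Already for $n=2$, every deterministic sign-based rule needs $m-2$ policy changes on some data, and every randomized one needs $\Omega(\log m)$ in expectation.*

**Proof:** Condition on the past, and draw $\kappa+1$ actions instead of $\kappa$. Fix a sink $z$ of the face formed by all of them and $h$. For all but at most $n$ of the draws, omitting that draw leaves a face containing $z$. Then $z$ is a sink of the smaller face, and by regularity the omitted action is improving at none of its sinks. By symmetry among the draws, the expected fraction of the weight doubled in Step 4 is at most $n/(\kappa+1)\le1/(4n)$. The expected total weight after $t$ rounds, with the weights frozen at termination, is therefore at most $me^{t/(4n)}$.

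Fix a sink $h^*$ of the full model. By Proposition 3(a), every nonempty $J(h)$ contains an action of $h^*$. After $t$ unsuccessful rounds, one of these $n$ actions has weight at least $2^{t/n}$. By Markov's inequality, this has probability at most $m\exp(-(\ln2-1/4)t/n)$. The expected number of rounds is thus $O(n\log m)$. Each restricted model has $O(n^2)$ actions, so Theorem 2 gives the upper bound.

For the lower bounds, take two states with all rates known to equal one. Give the first state $m-1$ actions with distinct rewards, and the second a single action. The inner improving sets are empty, and $J(h)$ consists of the actions with higher reward.

Against a deterministic rule, rank the actions from worst to best in the order in which it visits them. This forces $m-2$ changes. Against a randomized rule, rank them uniformly at random. Given the history, the order within $J(h)$ is still uniform. The expected number $e_q$ of actions visited among $q$ remaining ones satisfies $e_0=0$ and $e_q=1+q^{-1}\sum_{j<q}e_j$. Hence $e_q=\sum_{j=1}^q1/j$, and the expected number of changes is $e_{m-1}-1$. □

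## 6 Max–min Optimal Policy with Several Recurrent Classes

Without Assumption 1, system (1) can be singular. Following the small-discount method of Miller and Veinott [26], we let a step solve

$$\lambda v=r+Qv$$

as a vector of rational functions of $\lambda$. In the definitions of the improving sets, replace $\nu$ by $v$, and replace $R$ in state $i$ by $\lambda v_i$. Each comparison is decided by its sign for all sufficiently small $\lambda>0$. The algorithms are otherwise unchanged.

**Theorem 4.** *For independent rates with no recurrence assumption, the deterministic algorithm with this evaluation finds a max–min optimal policy in $O(mn^4b^2(b+\log m))$ steps. Each step uses $O(n^4+mnb)$ arithmetic operations and comparisons. No policy change decreases the worst-case average reward from any initial state. Proposition 9 continues to hold.*

**Proof:** Now $\Delta=\det(\lambda I-Q)$ is positive for $\lambda>0$. The test (5) becomes

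$$\Delta\cdot\big(r_i^u+L_i(\alpha,v)-\lambda v_i\big).$$

As a polynomial in $\lambda$, it has at most $n+1$ coefficients, each of degree at most $n+1$ in the data. Its sign near zero is that of its lowest nonzero coefficient. Using these coefficients in Proposition 6 gives $2^{O(D)}$ classes.

For given data, choose a real $\lambda>0$ so small that all the finitely many tests have their limiting signs. The regularity proofs in Propositions 7 and 8 then apply with (3) in place of (2). The step count follows as in Theorem 2. The proof of Proposition 9 also applies, with the condition on $\Delta$ omitted. The Faddeev–LeVerrier recursion computes $\Delta$ and $\Delta v$ in $O(n^4)$ operations, and an improving set then costs $O(mnb)$.

It remains to prove optimality. Since $\lambda v$ is rational and bounded, the final vector has an expansion $v=g/\lambda+w+O(\lambda)$. Thus

$$
r_i^u+L_i(\alpha,v)-\lambda v_i=\frac{L_i(\alpha,g)}\lambda+\big(r_i^u+L_i(\alpha,w)-g_i\big)+O(\lambda). \tag{6}
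$$

For $u=h(i)$ and every corner, (6) is nonnegative near zero. Hence $L_i(\alpha,g)\ge0$, and the constant term is nonnegative whenever equality holds. For a sufficiently large constant $C$, the vector $\nu=w+Cg$ therefore satisfies

$$L_i(\alpha,g)\ge0,\qquad r_i^{h(i)}+L_i(\alpha,\nu)\ge g_i$$

at all corners. By linearity, these inequalities hold at all feasible rows. The first gives $Eg_{X(s)}\ge g_{X(0)}$ by Dynkin's formula. The second, together with (4), then gives $EZ(t)\ge tg_{X(0)}-O(1)$.

Since $J(h)=\emptyset$, every pair $(i,u)$ has a corner for which (6) is nonpositive near zero. Fix these rates. The same argument with the inequalities reversed gives $EZ(t)\le tg_{X(0)}+O(1)$ for every policy. Thus $h$ is max–min optimal.

Applied to the model containing a single policy $h$, this shows that its worst-case reward vector is $\lim_{\lambda\downarrow0}\lambda v^*(h)$. If $h'$ results from an improving switch, its worst-case selection satisfies $(\lambda I-Q')(v^*(h')-v^*(h))\ge0$. The inverse of $\lambda I-Q'$ is nonnegative, so $v^*(h')\ge v^*(h)$ for small $\lambda$. This proves the statement about policy changes. □

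## 7 Max–min Optimal Policy with Dependent Transition Rates

Suppose that the row of each pair $(i,u)$ is a sum of at most $q$ nonnegative vectors. Each summand ranges over an explicit list of at most $\ell$ vectors, where $\ell\ge2$, or over its convex hull. Different summands are chosen independently. The case $q=1$ allows any polytope of rows given by its vertices. A corner now chooses one entry from each list, and an inner switch changes one such entry.

**Theorem 5.** *For this form of dependence within state–action pairs, a deterministic sign-based rule finds a max–min optimal policy with numbers of steps and of arithmetic operations on the data that are polynomial in $m$, $q$, and $\ell$. It uses the evaluation (1) under Assumption 1, and that of Section 6 in general.*

**Proof:** The preceding proofs use two properties of corners. Every feasible row is a convex combination of them, and $L_i$ is a sum of one term per index. Both still hold.

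In Proposition 6, we now have $p\le m(1+q\ell n)$ and $W=m\ell^q$. The endpoint polynomials are replaced by the coordinates of the listed vectors. The logarithm of the number of classes is then $D'=O(pn(q\log\ell+\log m))$. The inner iteration has at most $nq$ indices, so the count in Theorem 2 gives $O(n^2q(n+q)D')$ steps. Improving sets are computed by scanning the lists separately. □

When rates in different states depend on each other, no rule that makes improving changes in one state at a time can always succeed. Take two states with rewards $r_1=0$ and $r_2=1$, and a common parameter $\theta\in[1/4,2]$. In either state, action 0 leaves at rate one. Action 1 leaves the first state at rate $2\theta$ and the second at rate $\theta$. The average reward is $\alpha_{12}/(\alpha_{12}+\alpha_{21})$, which gives the following values.

| Policy | $(0,0)$ | $(1,0)$ | $(0,1)$ | $(1,1)$ |
|---|---|---|---|---|
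| Worst-case reward | $1/2$ | $1/3$ | $1/3$ | $2/3$ |

The policy $(0,0)$ is a strict local optimum but is not optimal. The algorithm of [1, Section 7] stops there, so Proposition 9 of [1] does not hold as stated.

## 8 Conclusions

For independent uncertain rates, finite convergence of max–min policy iteration can be strengthened to a polynomial number of steps by choosing the improving switches appropriately. The bound holds for arbitrary real data, and the choice uses only the history of improving sets. With symbolic evaluation, no recurrence assumption is needed. We leave open whether a rule with these properties can be computed in polynomial time. Such a rule would give a strongly polynomial algorithm for the max–min problem.

## References

[1] S. Kalyanasundaram, E. K. P. Chong, and N. B. Shroff, "Markov decision processes with uncertain transition rates: Sensitivity and max–min control," *Asian Journal of Control*, vol. 6, 2004.

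[2] T. D. Hansen, P. B. Miltersen, and U. Zwick, "Strategy iteration is strongly polynomial for 2-player turn-based stochastic games with a constant discount factor," *Journal of the ACM*, vol. 60, 2013.

[3] A. Asadi, K. Chatterjee, E. Goharshady, M. Karrabi, A. Montaseri, and C. Pagano, "Strongly polynomial time complexity of policy iteration for $L_\infty$ robust MDPs," arXiv:2601.23229, 2026.

[4] H. Zhong and Y. Ye, "Linear programming representations and strongly polynomial algorithms for robust Markov decision processes," arXiv:2610.02131, 2026.

[5] J. Fearnley, "Exponential lower bounds for policy iteration," in *Proceedings of ICALP*, 2010.

[6] O. Friedmann, "A subexponential lower bound for Zadeh's pivoting rule for solving linear programs and games," in *Proceedings of IPCO*, 2011.

[7] Y. Disser, G. Loho, M. Maat, and N. Mosis, "Lower bounds for ranking-based pivot rules," in *Proceedings of STACS*, 2026.

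[8] K. Chatterjee, E. K. Goharshady, M. Karrabi, P. Novotný, and Đ. Žikelić, "Solving long-run average reward robust MDPs via stochastic games," arXiv:2312.13912, 2023.

[9] U. Zwick, "Improved subexponential analysis of the Random-Action-Removal algorithm for 2-player turn-based games and non-binary AUSOs," arXiv:2607.06334, 2026.

[10] T. Lu, H. Xiao, and Q. Fang, "A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions," arXiv:2611.35463, 2026.

[11] OpenAI, "Strongly polynomial linear programming," preprint, November 2026.

[12] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke, "Approximating the values of concurrent stochastic games in polynomial time," arXiv:2612.28612, 2026.

[13] X. Chen, Y. Li, and M. Yannakakis, "Computing a fixed point of contraction maps in polynomial queries," in *Proceedings of STOC*, 2024.

[14] F. Meyer auf der Heide, "A polynomial linear search algorithm for the $n$-dimensional knapsack problem," *Journal of the ACM*, vol. 31, 1984.

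[15] D. Grigoriev, "Topological complexity of the range searching," *Journal of Complexity*, vol. 16, 2000.

[16] P. Koiran and S. Perifel, "VPSPACE and a transfer theorem over the reals," *Computational Complexity*, vol. 18, 2009.

[17] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Machine Learning*, vol. 2, 1988.

[18] L. Hellerstein, K. Pillaipakkamnatt, V. Raghavan, and D. Wilkins, "How many queries are needed to learn?" *Journal of the ACM*, vol. 43, 1996.

[19] J. Foniok, B. Gärtner, L. Klaus, and M. Sprecher, "Counting unique-sink orientations," *Discrete Applied Mathematics*, vol. 163, 2014.

[20] B. Gärtner, W. D. Morris, and L. Rüst, "Unique sink orientations of grids," *Algorithmica*, vol. 51, 2008.

[21] R. Seidel, "Small-dimensional linear programming and convex hulls made easy," *Discrete & Computational Geometry*, vol. 6, 1991.

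[22] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Transactions of the American Mathematical Society*, vol. 133, 1968.

[23] P. W. Goldberg and M. R. Jerrum, "Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers," *Machine Learning*, vol. 18, 1995.

[24] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *Journal of Symbolic Computation*, vol. 13, 1992.

[25] K. L. Clarkson, "Las Vegas algorithms for linear and integer programming when the dimension is small," *Journal of the ACM*, vol. 42, 1995.

[26] B. L. Miller and A. F. Veinott, "Discrete dynamic programming with a small interest rate," *Annals of Mathematical Statistics*, vol. 40, 1969.
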